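\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\phi}{\varphi}
\let\epsilon\varepsilon
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{The saddlepoint approximation almost factors over partially observed sample paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

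\begin{abstract}
Goodman showed that the saddlepoint approximation to a fully observed path of a recursively compounded process is a product of one-step approximations. This paper treats integer-valued processes with finite memory in which some coordinates are hidden. Suppose that, along some path closely compatible with the data, the process satisfies exponential moment, aperiodicity and observability conditions, and the numbers $n_k$ of summands are large with bounded successive ratios. Then the exact probability of the observations, its multivariate saddlepoint approximation, and the product of the conditional one-step approximations have logarithms that differ by at most
$$
C\sum_{k=1}^N\frac1{n_k},
$$
where $C$ does not depend on the path length $N$. For populations of size $n$ the relative error vanishes when $N=o(n)$. For geometrically growing populations it is small uniformly in $N$.

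For sums of $n$ independent copies and data near the mean path, we extend the bound to expansions of every order and to derivatives in analytic parameters. In stable, identifiable models, the local maximisers of the saddlepoint and exact likelihoods then differ by a vanishing fraction of a standard error when $N=o(n^2)$. Both ranges for $N$ are sharp.
\end{abstract}

\section{Introduction}

Let $Y$ be a random vector in $\Z^d$ with cumulant generating function (CGF) $K_Y(u)=\log\E(e^{uY})$. When the saddlepoint equation $K_Y'(\hat u)=y$ has a solution, the probability $f_Y(y)=\P(Y=y)$ has the saddlepoint approximation
\begin{equation}\label{SPA}
\hat f_Y(y)=\frac{\exp\left(K_Y(\hat u)-\hat uy\right)}{\sqrt{\det(2\pi K_Y''(\hat u))}}.
\end{equation}
For a sum of $n$ i.i.d.\ aperiodic terms in a fixed dimension, the relative error is of order $1/n$ \cite{Daniels,Butler}. Goodman \cite{GoodmanMLE} obtained corresponding bounds for the estimator that maximises $\hat f_Y$. If $Y=(Y_1,\dotsc,Y_N)$ is a time series, however, the dimension grows with the amount of data. The general bounds for densities in growing dimension, due to Tang and Reid \cite{TangReid} and Katsevich \cite{Katsevich}, reach $d=o(\sqrt n)$. This excludes most time series of counts.

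Goodman \cite{GoodmanFactor} found a way around this difficulty for \emph{recursively compounded processes}, in which each step is a sum of independent terms whose number is determined by the past. For these processes $\hat f_{Y_1,\dotsc,Y_N}$ equals the product of the saddlepoint approximations to the conditional one-step distributions, so the errors of the steps simply add. This covers the likelihoods used for integer-valued autoregressions \cite{PDF} and for birth-and-death processes \cite{DHK}.

The identity requires the whole process to be observed. In that case the one-step distributions are known, and the multivariate approximation is not needed. It is needed when part of the process is hidden.

\begin{example}[An under-reported epidemic]\label{ex:epi}
Let $X_k$ and $Y_k$ count the unreported and reported cases in period $k$, starting from $X_0=Y_0=0$. Given the past, they are independent Poisson variables with means $(1-\rho)\Lambda_k$ and $\rho\Lambda_k$, where
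\[
\Lambda_k=n+m(X_{k-1}+Y_{k-1}),\qquad m>0,\quad 0<\rho<1;
\]
compare \cite{BracherHeld}. The probability of the reported series is an $N$-fold sum. The series is not Markov, and its one-step CGFs depend on the whole past in a complicated way. Its joint CGF, on the other hand, is explicit:
\[
K_Y(u)=\frac nm\sum_{k=1}^N s_{k-1},\qquad s_N=0,\quad s_{k-1}=m\bigl((1-\rho)e^{s_k}+\rho e^{s_k+u_k}-1\bigr).
\]
So \eqref{SPA} can be computed. The question is whether it is accurate when $N$ is large.
\end{example}

We show that the errors still add, for general offspring distributions, provided that the hidden state receives fresh noise and can be tracked by a linear filter. Some condition of this kind is necessary: Example~\ref{ex:frozen} shows that the approximation can otherwise fail when $N$ is of order $\sqrt n$. For recent work on computing saddlepoint likelihoods with latent variables, and on inference for partially observed branching processes, see \cite{OFG} and \cite{BMW}.

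The proof follows the generating function of the hidden state given the observations. Recursions for this function were used for computation by Bates \cite{Bates} and by Winner and Sheldon \cite{WinnerSheldon}. Approximating a filter by an optimisation problem is familiar in small-noise filtering \cite{Hijab}, and expansions with errors proportional to the dimension occur in semiclassical analysis \cite{HS}. Here the integrals are oscillatory, and the task is to keep the generating function away from zero, uniformly in time. We do this by turning the classical stability of the Kalman filter \cite{AM} into a contraction on holomorphic functions.

\section{Main results}

\subsection{Partially observed recursively compounded processes}

As in \cite{GoodmanFactor}, random vectors are columns and the arguments of generating functions are rows.

\begin{definition}\label{d:process}
Fix $p\ge0$ and $q\ge1$. We consider processes $W_k=(X_k,Y_k)\in\Z^p\times\Z^q$, with $W_0$ fixed, that satisfy
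\begin{equation}\label{process}
W_k=\sum_j\ \sum_{i=1}^{a_{k,j}(W_{k-1})}Z_{k,j}^{(i)},\qquad k=1,\dotsc,N.
\end{equation}
Here $j$ runs over a finite set of types, the $Z^{(i)}_{k,j}$ are independent copies of random vectors $Z_{k,j}\in\Z^{p+q}$, and the $a_{k,j}$ are affine functions with $a_{k,j}(W_{k-1})\in\Z_+$ almost surely. We take the $a_{1,j}$ to be constant. The vectors $Y_k$ are \emph{observed} and the $X_k$ are \emph{hidden}.
\end{definition}

Such a process is recursively compounded in the sense of \cite{GoodmanFactor} once the counts $a_{k,j}$ are recorded as extra coordinates. A constant count represents immigration. A longer finite memory can be accommodated by grouping consecutive steps.

Our hypotheses concern a \emph{reference path} $\bar w_k=(\bar x_k,\bar y_k)\in\R^{p+q}$ with $\bar w_0=W_0$ and $\bar a_{k,j}=a_{k,j}(\bar w_{k-1})\ge0$. Write $\mu_{k,j}=\E Z_{k,j}$. The \emph{sizes} and \emph{residuals} of the path are
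\[
n_k=\sum_j\bar a_{k,j},\qquad \zeta_k=\bar w_k-\sum_j\bar a_{k,j}\mu_{k,j}.
\]
Let the row vector $b_{k,j}$ be the gradient of $a_{k,j}$ in the hidden variables, and put
\[
M_k=\sum_j\mu_{k,j}b_{k,j},\qquad V_k=\sum_j\bar a_{k,j}\Var(Z_{k,j}).
\]
The Kalman filter along the path has symmetric covariance matrices $S_k,P_k$ given by $S_1=V_1$ and
\begin{equation}\label{Kalman}
S_k=M_kP_{k-1}M_k^T+V_k,\qquad sP_ks^T=\min_{u\in\R^q}\,(s,u)S_k(s,u)^T\quad(s\in\R^p).
\end{equation}

\begin{definition}\label{d:regular}
Let $L\ge2$. The reference path is \emph{$L$-regular} if, for all $k$,
\begin{enumerate}
\item[(R1)] $\E e^{|Z_{k,j}|/L}\le L$ for all $j$, $\ \sum_j|\nabla a_{k,j}|\le L$, and $L^{-1}\le n_{k+1}/n_k\le L$;
\item[(R2)] $\sum_j\bar a_{k,j}\bigl(1-|\E e^{i\omega Z_{k,j}}|^2\bigr)\ge n_k|\omega|^2/L$ for all $\omega\in[-\pi,\pi]^{p+q}$;
\item[(R3)] $P_k\le Ln_kI$.
\end{enumerate}
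\end{definition}

Condition (R2) asks for aperiodicity of a step as a whole, not of each type. Condition (R3) is an observability condition, and involves only means and variances. It holds if the mean dynamics of the hidden coordinates are uniformly exponentially stable: take $u=0$ in \eqref{Kalman}, when the sizes are all comparable. It also holds, without stability, if there are bounded matrices $G$ with $(I,G)M_k=0$: take $u=sG$.

\subsection{Main result: sample path probabilities}

Write $f_k$ and $\hat f_k$ for the exact and saddlepoint probabilities of $(Y_1,\dotsc,Y_k)=(y_1,\dotsc,y_k)$, with $f_0=\hat f_0=1$. Write $\hat f_{k\mid k-1}$ for the saddlepoint approximation at $y_k$ to the true conditional distribution of $Y_k$ given $Y_1=y_1,\dotsc,Y_{k-1}=y_{k-1}$.

\begin{theorem}\label{T:main}
There are constants $C,n_*<\infty$ and $\epsilon_*\in(0,\frac14]$, depending only on $L,p,q$, with the following property. Let $N\ge1$ and $y_1,\dotsc,y_N\in\Z^q$. Suppose there is an $L$-regular reference path with
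\[
\bar y_k=y_k,\qquad n_k\ge n_*,\qquad|\zeta_k|\le n_k^{1/2+\epsilon_*}\qquad\text{for all }k.
\]
Then $f_N>0$, the saddlepoint approximations below exist, and
\begin{equation}\label{mainbound}
\left|\log\frac{\hat f_N}{f_N}\right|+\left|\log\frac{\hat f_N}{\prod_{k=1}^N\hat f_{k\mid k-1}}\right|\le C\sum_{k=1}^N\frac1{n_k}.
\end{equation}
\end{theorem}

\begin{remark}\label{r:tilt}
For data generated by the model, a natural reference path is the realised path of the process. For atypical data we can tilt first. Tilting by $e^{\hat uY}$, where $\hat u$ is the saddlepoint, does not change $\hat f_N/f_N$. It preserves the form \eqref{process}, replacing each $Z_{k,j}$ by a tilted version \cite{GoodmanFactor}. The mean path of the tilted process has $\bar y=y$ and zero residuals. Hence the bound on $\log(\hat f_N/f_N)$ holds, however unlikely the data, whenever this fitted path is $L$-regular for the tilted process and has sizes at least $n_*$.
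\end{remark}

\subsection{Likelihoods and estimators}

Now let the distributions of the $Z_{k,j}$ depend on a parameter $\beta$ of fixed dimension, near a value $\beta_0$. We assume:
\begin{enumerate}
\item[(A)] The probabilities $\P_\beta(Z_{k,j}=z)$ extend holomorphically to complex $|\beta-\beta_0|<1/L$, where they satisfy $\sum_z|\P_\beta(Z_{k,j}=z)|e^{|z|/L}\le L$.
\end{enumerate}
The sum of $n$ independent copies of a process \eqref{process}, which we call the \emph{unit process}, again has the form \eqref{process}. This is the setting of \cite{GoodmanMLE}, except that the dimension $qN$ is now unrestricted. Let $\bar y_\beta\in\R^{qN}$ and $\Sigma_\beta$ be the mean and covariance of the observations from the unit process.

\begin{theorem}\label{T:expansion}
Assume (A), and suppose that the mean path of the unit process at $\beta_0$ is $L$-regular with sizes in $[L^{-1},L]$. Fix an integer $\nu\ge1$. There are positive constants $c_*,C,n_*$, independent of $N$, such that the following holds for the sum of $n\ge n_*$ copies. For integer data with $\max_k|y_k/n-\bar y_{\beta_0,k}|\le c_*$ and for $|\beta-\beta_0|\le c_*$,
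\begin{equation}\label{expansion}
\log f_N=\hat\ell_\nu(\beta)+O(N/n^\nu),\qquad\hat\ell_\nu(\beta)=\log\hat f_N+\sum_{l=1}^{\nu-1}\frac{U_l(y/n,\beta)}{n^l}.
\end{equation}
The functions $U_l$ do not depend on $n$ and satisfy $|U_l|\le CN$. The remainder and its first two derivatives in $\beta$ are bounded by $CN/n^\nu$. Moreover, for every $k$,
\begin{equation}\label{predictive}
\left|\log\frac{f_k}{f_{k-1}}-\log\frac{\hat f_k}{\hat f_{k-1}}\right|\le\frac Cn.
\end{equation}
\end{theorem}

Thus ratios of saddlepoint approximations give the predictive probabilities with an error that does not grow with time.

In a stationary series the mean typically identifies only some of the parameters, and the others must be estimated from the covariances. Following \cite{GoodmanMLE}, we write $\beta=(\alpha,\gamma)$ and suppose that $\bar y_\beta$ depends only on $\alpha$. Either block may be absent. We call the model \emph{stable} if the matrices $\mathcal M_k=\sum_j\mu_{k,j}\nabla a_{k,j}$ satisfy $\|\mathcal M_k\dotsm\mathcal M_{l+1}\|\le Le^{-(k-l)/L}$ at $\beta_0$. We call it \emph{identifiable} if, at $\beta_0$,
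\[
|\partial_v\bar y_\beta|^2\ge N/L,\qquad\operatorname{tr}\bigl((\partial_{v'}\Sigma_\beta)^2\bigr)\ge N/L
\]
for all unit directions $v$ in $\alpha$ and $v'$ in $\gamma$.

\begin{theorem}\label{T:MLE}
In the setting of Theorem~\ref{T:expansion}, suppose that the model is stable and identifiable and that the data are generated under $\beta_0$. Let $n,N\to\infty$ with $L$ fixed and $\log N=O(\log n)$. There is $t_*>0$ such that, with probability tending to one, $\log f_N$ and $\hat\ell_\nu$ have unique maximisers $(\hat\alpha,\hat\gamma)$ and $(\hat\alpha_\nu,\hat\gamma_\nu)$ in the set $n|\alpha-\alpha_0|^2+|\gamma-\gamma_0|^2\le t_*^2$, both in its interior, and
\begin{equation}\label{MLEbound}
\sqrt n\,|\hat\alpha_\nu-\hat\alpha|+|\hat\gamma_\nu-\hat\gamma|\le Cn^{-\nu}.
\end{equation}
The standard errors of $\hat\alpha$ and $\hat\gamma$ given by the observed information have exact orders $(nN)^{-1/2}$ and $N^{-1/2}$. The differences in \eqref{MLEbound} are therefore negligible in comparison when $N=o(n^{2\nu})$, and in particular when $N=o(n^2)$ for the uncorrected approximation.
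\end{theorem}

\subsection{Examples}

\begin{example}[A growing epidemic]
Example~\ref{ex:epi} has two types, with counts $n$ and $x+y$. Each contributes a pair of independent Poisson variables, so (R2) holds. The matrix $M_k$ is a multiple of $(1-\rho,\rho)^T$, so (R3) holds with $G=-(1-\rho)/\rho$. Every non-negative path with bounded ratios $n_{k+1}/n_k$ and $n_k/n_{k+1}$ is therefore regular.

Let $m>1$ and use the realised path as reference. For large $n$, the sizes grow geometrically from $n_1=n$, with bounded ratios, for as long as $|\zeta_k|\le n_k^{1/2+\epsilon_*}$. By Chebyshev's inequality this condition fails at step $k$ with conditional probability $O(n_k^{-2\epsilon_*})$. Hence, with probability tending to one as $n\to\infty$,
\[
\sup_{N\ge1}\left|\frac{\hat f_N}{f_N}-1\right|\le\frac Cn.
\]
The approximation is accurate in all dimensions simultaneously.
\end{example}

\begin{example}[Atypical data]
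In Example~\ref{ex:epi}, let $m(1-\rho)<1$ and let the $y_k/n$ take arbitrary values in a compact subset of $(0,\infty)$. We claim that $\log(\hat f_N/f_N)=O(N/n)$ for large $n$.

The saddlepoint exists because $K_Y$ is finite everywhere and $y$ is interior to the convex hull of the support. With $\bar\Lambda_k=n+m(\bar x_{k-1}+y_{k-1})$, the fitted path satisfies
\[
\bar x_k=(1-\rho)e^{s_k}\bar\Lambda_k,\qquad y_k=\rho e^{s_k+u_k}\bar\Lambda_k,\qquad s_{k-1}=m\Bigl(\frac{\bar x_k+y_k}{\bar\Lambda_k}-1\Bigr)\ge-m.
\]
Choose $k$ to maximise $\bar x_k$. If $k=N$, then $\bar x_k\le m(1-\rho)\bar x_k+O(n)$. If $k<N$, then
\[
-\log\bigl(m(1-\rho)\bigr)-O(n/\bar x_k)\le s_k\le1-m+O(n/\bar x_k).
\]
Since $\log m\le m-1$ and $\rho>0$, both cases give $\bar x_k=O(n)$. All the $\bar\Lambda_k$ are then of order $n$ and all the tilts are bounded. The fitted path is regular as in the preceding example, and Remark~\ref{r:tilt} proves the claim.
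\end{example}

\begin{example}[The rates are sharp]
Let the $Y_k$ be independent, each the difference of two independent Poisson$(n\gamma/2)$ variables. The classical first correction \cite{Daniels} gives
\[
U_1=\sum_{k=1}^N\Bigl(\frac1{8\kappa_k}-\frac{5(y_k/n)^2}{24\kappa_k^3}\Bigr),\qquad\kappa_k=\sqrt{\gamma^2+(y_k/n)^2}.
\]
In the limit of Theorem~\ref{T:MLE}, \eqref{expansion} with $\nu=2$ shows that $\log(f_N/\hat f_N)\sim N/(8n\gamma)$ in probability, with derivative asymptotic to $-N/(8n\gamma^2)$. The observed information is asymptotic to $N/(2\gamma^2)$, so $n(\hat\gamma_1-\hat\gamma)\to\frac14$ in probability. Neither $N=o(n)$ nor $N=o(n^2)$ can be relaxed in general.
\end{example}

\begin{example}[A hidden state without fresh noise]\label{ex:frozen}
Let $X$ be Binomial$(n,\frac12)$ and put $X_k=X$ for all $k\ge1$. Given $X$, let the $Y_k$ be independent differences of two Poisson$((n+X)/2)$ variables. This is a sum of $n$ copies of a process \eqref{process} that satisfies (R1) and (R3) but not (R2). At $y=0$ we have $\hat f_N=(3\pi n)^{-N/2}$, and the univariate local limit theorem gives
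\[
\frac{f_N}{\hat f_N}=e^{O(N/n)}\,\E\Bigl(1+\frac{2X-n}{3n}\Bigr)^{-N/2}.
\]
If $N\sim t\sqrt n$, this tends to $e^{t^2/72}$, by the central limit theorem and Hoeffding's inequality. So the restriction $N=o(\sqrt n)$ cannot be removed for recursively compounded processes as a class.
\end{example}

\section{Proofs}

All three theorems rest on a bound for a single step. Theorem~\ref{T:main} uses it for a family that does not depend on $\beta$.

\begin{prop}\label{P:step}
There are $\delta>0$ and $C<\infty$, depending only on $L$ and the dimensions of $W_k$ and $\beta$, with the following property. Assume (A), let $\bar w$ be $L$-regular at $\beta_0$, and let $R_1,\dotsc,R_N>0$ satisfy
\begin{equation}\label{Rconditions}
\max(1,\log n_k)\le\delta R_k^2,\qquad R_k\le\delta\sqrt{n_k},\qquad(1+\delta)^{-1}\le R_{k+1}/R_k\le1+\delta.
\end{equation}
Suppose that for all $k$
\begin{equation}\label{perturb}
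|\zeta_k|\le\delta R_k\sqrt{n_k},\qquad|y_k-\bar y_k|\le\delta R_k\sqrt{n_k},\qquad|\beta-\beta_0|<\delta R_k/\sqrt{n_k}.
\end{equation}
For integer $y$ and real $\beta$, the numbers $f_k/f_{k-1}$, $\hat f_k/\hat f_{k-1}$ and $\hat f_{k\mid k-1}$ exist and are positive, and their logarithms differ by at most $CR_k^{-2}$. The first two logarithms extend holomorphically to complex $\beta$ satisfying \eqref{perturb}, with the same bound on their difference.
\end{prop}

\subsection{Conventions and one-step estimates}

Constants $c,C$, and those implied by $O(\cdot)$, depend only on $L$ and the fixed dimensions. We first fix constants $\lambda,c_0,C_1$ of this kind. We then choose $\eta$, $\epsilon$ and $\delta$, in that order, each sufficiently small in terms of its predecessors. Put $r_k=R_k/\sqrt{n_k}\le\delta$. Within step $k$ we abbreviate $R_k,r_k$ to $R,r$.

For $\theta=(s,u)\in\C^p\times\C^q$, let $\chi_{k,j}(\theta)=\sum_z\P_\beta(Z_{k,j}=z)e^{\theta z}$. For small $\theta$ define
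\[
g_k(\theta)=\sum_j\log\chi_{k,j}(\theta)\,b_{k,j},\qquad
\phi_k(\theta)=\sum_ja_{k,j}(\bar x_{k-1},y_{k-1})\log\chi_{k,j}(\theta)-s\bar x_k-uy_k.
\]
Both vanish at $0$. Taylor's theorem, (A) and \eqref{perturb} give
\begin{equation}\label{Taylor}
g_k(\theta)=\theta M_k+O(\delta r),\qquad\phi_k(\theta)=\tfrac12\theta V_k\theta^T+O(\delta R^2)\qquad\text{for }|\theta|=O(r).
\end{equation}
Here $M_k,V_k$ and $\mu_{k,j}$ are always evaluated at $\beta_0$. For instance, the linear term of $\phi_k$ is $O(r\cdot\delta R\sqrt{n_k})$ and its cubic remainder is $O(n_kr^3)$.

Letting $\omega\to0$ in (R2) shows that $V_k\ge n_kI/L$. With (R1) and (R3), it follows that all eigenvalues of $V_k$, $S_k$ and $P_k$ are of order $n_k$. Let $u=sG_k$ attain the minimum in \eqref{Kalman}, and let $n_kT_k$ be the lower right $q\times q$ block of $S_k$. Then $G_k$, $T_k$ and $T_k^{-1}$ are bounded, and
\begin{equation}\label{square}
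\theta S_k\theta^T=sP_ks^T+R^2\,vT_kv^T\qquad\text{for }\theta=(s,\,sG_k+rv).
\end{equation}
Define a norm on $\C^p$, and its unit ball, by
\[
\|s\|_k^2=sP_k\bar s^{\,T}/R_k^2,\qquad D_k=\{s:\|s\|_k<1\}.
\]
For real $\theta=(s,sG_k)$,
\[
(\theta M_k)P_{k-1}(\theta M_k)^T=sP_ks^T-\theta V_k\theta^T\le(1-L^{-2})\,sP_ks^T.
\]
Apply this to the real and imaginary parts of $s$ and use \eqref{Taylor}. We find that there are $\lambda<1$ and $c_0>0$ such that
\begin{equation}\label{contract}
\|\theta M_k\|_{k-1}\le\lambda,\quad\|g_k(\theta)\|_{k-1}\le\lambda\qquad\text{for }\theta=(s,\,sG_k+rv),\ s\in D_k,\ |v|<c_0.
\end{equation}
Since $g_1=0$ and $M_1=0$, functions with index $0$ below are only evaluated at the origin, and we set $\|0\|_0=0$.

We use the following standard form of Laplace's method.

\begin{lemma}\label{L:Laplace}
Let $e$ and $\Gamma$ be holomorphic on $\{|v|<c_0\}\subset\C^q$, with $|e|\le2\epsilon$ and $|\Gamma-\Gamma(0)|\le4$. Then $\psi(v)=\frac12vT_kv^T+e(v)$ has a unique critical point $v_*$ in $\{|v|\le c_0/2\}$, and
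\[
v_*=O(\epsilon),\qquad\psi(v_*)=e(0)+O(\epsilon^2),\qquad\psi''(v_*)=T_k+O(\epsilon).
\]
For each fixed $\nu$ and large $R$, with $t$ ranging over $\R^q$,
\[
\int_{|t|\le c_0/4}e^{R^2\psi(it)+\Gamma(it)}\,dt=\frac{e^{R^2\psi(v_*)+\Gamma(v_*)}}{\sqrt{\det(R^2\psi''(v_*)/2\pi)}}\exp\Bigl(\sum_{l=1}^{\nu-1}Q_lR^{-2l}+O_\nu(R^{-2\nu})\Bigr).
\]
Each $Q_l$ is a universal polynomial in the entries of $\psi''(v_*)^{-1}$ and the derivatives of positive order of $\psi$ and $\Gamma$ at $v_*$.
\end{lemma}

\begin{proof}
Cauchy's estimates give $e',e''=O(\epsilon)$ on $\{|v|\le c_0/2\}$. The first assertions follow by the contraction mapping theorem. Translate the domain of integration by $v_*$. By Stokes' theorem, the change is an integral over the set swept out by the boundary, where $\Re\psi\le-c$. On the translated domain, $\Re\psi(v_*+it)\le\Re\psi(v_*)-c|t|^2$. Rescale $t$ by $R$ and expand by Taylor's theorem. The terms of odd order integrate to zero, and Cauchy's estimates make the remainders uniform.
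\end{proof}

\subsection{A recursion for the saddlepoint approximation}\label{ss:saddle}

For a function $U$ on $D_k$, write $\osc U=\sup_{D_k}|U-U(0)|$. Starting from $A_0=B_0=0$, put
\[
\Psi_k(s,u)=A_{k-1}(g_k(s,u))+\phi_k(s,u).
\]
Let $u_k(s)$ be the critical point of $\Psi_k(s,\cdot)$ near $sG_k$, and define
\begin{equation}\label{AB}
\begin{gathered}
\sigma_k(s)=g_k(s,u_k(s)),\qquad A_k(s)=\Psi_k(s,u_k(s)),\\
B_k(s)=B_{k-1}(\sigma_k(s))-\tfrac12\log\det\bigl(2\pi\,\partial_u^2\Psi_k(s,u_k(s))\bigr).
\end{gathered}
\end{equation}

\begin{lemma}\label{L:AB}
These functions are well defined and holomorphic in $s\in D_k$ and in complex $y,\beta$ satisfying \eqref{perturb}. They satisfy
\begin{equation}\label{Abound}
A_k(s)=A_k(0)+\tfrac12sP_ks^T+R_k^2h_k(s)\quad\text{with }|h_k|\le\epsilon,\qquad\osc B_k\le1,
\end{equation}
and
\begin{equation}\label{increments}
A_k(0)-A_{k-1}(0)=O(\epsilon^2R_k^2),\qquad B_k(0)-B_{k-1}(0)=-\tfrac q2\log n_k+O(1).
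\end{equation}
With $\lambda'=(1+\lambda)/2$, every bounded holomorphic function $U$ on $D_{k-1}$ satisfies
\begin{equation}\label{osc}
\osc(U\circ\sigma_k)\le\lambda'\osc U.
\end{equation}
\end{lemma}

\begin{proof}
Assume \eqref{Abound} for $k-1$. For $\theta$ as in \eqref{contract}, equations \eqref{Taylor} and \eqref{square} give
\begin{equation}\label{Psi}
\Psi_k(\theta)=A_{k-1}(0)+\tfrac12sP_ks^T+R^2\bigl(\tfrac12vT_kv^T+e(s,v)\bigr),
\end{equation}
where $e(s,v)=h_{k-1}(g_k(\theta))+O(\delta)$ and $e(0,0)=0$. Since $h_{k-1}(0)=0$, the Schwarz lemma and \eqref{contract} give $|e|\le\lambda\epsilon+O(\delta)$.

Lemma~\ref{L:Laplace} provides a non-degenerate critical point with $v_*=O(\epsilon)$. It depends holomorphically on $s,y,\beta$. Comparing the critical values at $s$ and at $0$,
\[
|h_k(s)|\le|e(s,0)|+O(\epsilon^2)\le\lambda\epsilon+O(\delta+\epsilon^2)\le\epsilon.
\]
Next, $\|\sigma_k(s)\|_{k-1}\le\lambda$ and $\|\sigma_k(0)\|_{k-1}=O(\epsilon)$. The Schwarz lemma therefore gives $\osc(U\circ\sigma_k)\le(\lambda+O(\epsilon))\osc U$, which implies \eqref{osc}. Finally, $\partial_u^2\Psi_k=n_k(T_k+O(\epsilon))$ at the critical point, so
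\[
\osc B_k\le\lambda'\osc B_{k-1}+O(\epsilon)\le1.
\]
The same estimates at $s=0$ give \eqref{increments}.
\end{proof}

\begin{lemma}\label{L:identify}
For real $y$ and $\beta$, the saddlepoint approximation $\hat f_k$ exists and equals $e^{A_k(0)+B_k(0)}$.
\end{lemma}

\begin{proof}
We use the triangular change of variables of \cite{GoodmanFactor}. Define $g_l^Y$ like $g_l$, but with the gradients of the counts in the observed variables. Given $s,u_1,\dotsc,u_k$, put
\[
\theta_k=(s,\tau_k),\quad\tau_k=u_k,\qquad\theta_{l-1}=(g_l(\theta_l),\tau_{l-1}),\quad\tau_{l-1}=u_{l-1}+g_l^Y(\theta_l).
\]
Conditioning successively on the past gives, whenever all the $\theta_l$ are small and real,
\[
\log\E\exp\Bigl(s(X_k-\bar x_k)+\sum_{l\le k}u_l(Y_l-y_l)\Bigr)=\sum_{l\le k}\phi_l(\theta_l)=:\Phi_k(s;\tau_1,\dotsc,\tau_k).
\]
The map from $u$ to $\tau$ has a triangular Jacobian with unit diagonal. It therefore preserves critical points, critical values and Hessian determinants at critical points. In the new variables,
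\[
\Phi_k(s;\tau_1,\dotsc,\tau_k)=\Phi_{k-1}\bigl(g_k(s,\tau_k);\tau_1,\dotsc,\tau_{k-1}\bigr)+\phi_k(s,\tau_k).
\]
We claim that $\Phi_k(s;\cdot)$ has a critical point with value $A_k(s)$ and with $\det(2\pi\Phi_k'')=e^{-2B_k(s)}$. Assuming this for $k-1$, elimination of $\tau_1,\dotsc,\tau_{k-1}$ leaves the function $\Psi_k(s,\tau_k)$. Its Hessian in $\tau_k$ is the Schur complement of the eliminated block. So \eqref{AB} gives the claim for $k$.

For real $s$ the critical point is real, by the uniqueness in Lemma~\ref{L:Laplace}. It has $\theta_l=O(r_l)$, so it lies in the interior of the domain of the CGF. Take $s=0$.
\end{proof}

\subsection{A recursion for the exact probabilities}

From now on $y$ is an integer vector. For real $\beta$, let
\[
F_k(s)=\E\bigl(e^{s(X_k-\bar x_k)};\ Y_1=y_1,\dotsc,Y_k=y_k\bigr)=\sum_x\pi_k(x)e^{s(x-\bar x_k)},
\]
so that $F_0=1$ and $F_k(0)=f_k$. Conditioning on the past and applying Fourier inversion gives
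\begin{equation}\label{filter}
\begin{gathered}
F_k(s)=\frac1{(2\pi)^q}\int_{[-\pi,\pi]^q}H_k\bigl(s,\ (\Re s)G_k+it\bigr)\,dt,\\
H_k(s,u)=e^{-s\bar x_k-uy_k}\sum_x\pi_{k-1}(x)\prod_j\chi_{k,j}(s,u)^{a_{k,j}(x,y_{k-1})},
\end{gathered}
\end{equation}
subject to convergence, which we check below. For small $\theta$,
\begin{equation}\label{Hsmall}
H_k(\theta)=e^{\phi_k(\theta)}F_{k-1}(g_k(\theta)).
\end{equation}

For imaginary $s\in D_k$, the value $F_k(s)$ is exponentially small relative to $F_k(0)$. A crude bound on the tails of the integral is then not enough. We therefore carry a nearly sharp Gaussian upper bound through the induction, alongside the approximation itself.

\begin{lemma}\label{L:exact}
The function $F_k$ is finite on the tube $\|\Re s\|_k<1$. It extends holomorphically in $(s,\beta)$ to complex $\beta$ satisfying \eqref{perturb}, and has the following properties.
\begin{enumerate}
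\item[(i)] On $D_k$ we have $F_k=\exp(A_k+B_k+E_k)$, where $E_k$ is holomorphic, $E_0=0$, and
\begin{equation}\label{Erec}
E_k=E_{k-1}\circ\sigma_k+O(R_k^{-2}),\qquad\osc E_k\le CR_k^{-2}\le1.
\end{equation}
\item[(ii)] If $\|\Re s\|_k<1$ and $\Im s\in[-\pi,\pi]^p$, then
\[
\frac1{R_k^2}\log\left|\frac{F_k(s)}{F_k(0)}\right|\le\frac{1+\eta}2\|\Re s\|_k^2-\frac{1-\eta}2\min\bigl(\|\Im s\|_k^2,4\bigr)+2\epsilon.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assume the lemma for $k-1$. We drop the index $k$ from $\chi_{k,j}$, $\mu_{k,j}$, $b_{k,j}$ and $\bar a_{k,j}$.

\emph{Step 1: convergence.}
The function $e^{s\bar x_{k-1}}F_{k-1}(s)$ is holomorphic and $2\pi i$-periodic on its tube. Its Laurent series therefore converges absolutely there, locally uniformly in $(s,\beta)$. The coefficients $\pi_{k-1}(x)$ are holomorphic in $\beta$. They vanish identically unless $(x,y_{k-1})$ is a possible state for some real $\beta$, so all exponents in \eqref{filter} lie in $\Z_+$.

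Write $\theta=\xi+i\omega$ with $\xi=O(r)$ and $\omega\in[-\pi,\pi]^{p+q}$. Let $\chi_j^0$ denote $\chi_j$ at $\beta_0$, and set $\Delta_j=1-|\chi_j^0(\theta)/\chi_j^0(\xi)|^2$. This is the expectation of $1-\cos\omega(Z-Z')$ for two independent copies of $Z_{k,j}$ tilted by $\xi$. It is $O(|\omega|^2)$, and differs from its value at $\xi=0$ by $O(r|\omega|^2)$. Thus (R2) gives
\begin{equation}\label{Delta}
\sum_j\bar a_j\Delta_j\ge n_k|\omega|^2/(2L).
\end{equation}
By (A) and $\chi_j(0)=1$, we have $|\chi_j(\theta)-\chi_j^0(\theta)|\le C|\beta-\beta_0||\theta|$. Hence
\begin{equation}\label{chibound}
\log|\chi_j(\theta)|\le\xi\mu_j-\tfrac12\Delta_j+C(r^2+\delta r|\omega|).
\end{equation}
In particular $\log|\chi_j(\theta)|\le\xi\mu_j+O(\delta r)$. It follows that the series for $H_k$ converges, and is holomorphic in $(\theta,\beta)$, whenever $\xi$ has the form in \eqref{contract}. Since $H_k$ is periodic in $u$, the integral in \eqref{filter} is unchanged by small changes of $\Re u$. It therefore defines a holomorphic function of $(s,\beta)$ on the required domain. For real $\beta$ this function is $F_k$, by Fubini's theorem.

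\emph{Step 2: a bound on the integrand.}
On the contour in \eqref{filter}, write $\theta=(s,\,sG_k+irt)$ with $t$ real. We claim that, for $s$ as in (ii),
\begin{equation}\label{Hbound}
\begin{split}
\frac1{R^2}\log\left|\frac{H_k(\theta)}{F_{k-1}(0)}\right|\le{}&\frac{1+\eta}2\|\Re s\|_k^2-\frac{1-\eta}2\min\bigl(\|\Im s\|_k^2+tT_kt^T,4\bigr)\\
&-c\eta\min\bigl(\|s\|_k^2,1\bigr)+3\epsilon.
\end{split}
\end{equation}

Suppose first that $|\omega|\le C_1r$. For real $z$, put $V(z)=zV_kz^T/R^2$, $S(z)=zS_kz^T/R^2$ and $Q=S-V\ge0$. By \eqref{Hsmall}, \eqref{Taylor} and (ii) for $k-1$, the left-hand side of \eqref{Hbound} is at most
\begin{align*}
&\tfrac12\bigl((1+\eta)Q(\xi)+V(\xi)\bigr)-\tfrac12\bigl((1-\eta)\min(Q(\omega),4)+V(\omega)\bigr)+2\epsilon+O(\delta)\\
&\qquad\le\frac{1+\eta}2S(\xi)-\frac{1-\eta}2\min(S(\omega),4)-\frac\eta2\bigl(V(\xi)+V(\omega)\bigr)+3\epsilon.
\end{align*}
Since $V(\xi)+V(\omega)\ge L^{-2}\|s\|_k^2$, the claim follows from \eqref{square}.

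Now suppose that $|\omega|>C_1r$. The right-hand side of \eqref{Hbound} is at least $-3$, so it suffices to bound the left-hand side by $-3$. We use only part of the decay in \eqref{chibound}, so as to stay within the tube for $F_{k-1}$. Put
\[
z_j=-\tfrac12\min\bigl(1,\sqrt\delta\,r/|\omega|^2\bigr)\Delta_j+C(r^2+\delta r|\omega|),
\]
with $C$ as in \eqref{chibound}. Then $|\chi_j(\theta)|\le e^{\xi\mu_j+z_j}$ and $z_j=O(\sqrt\delta\,r)$.

The sum over $x$ in \eqref{filter} is a power series in the variables $\chi_j$. By the maximum principle, it is bounded by its supremum over the torus with radii $e^{\xi\mu_j+z_j}$. On that torus its modulus is
\[
\exp\Bigl(\sum_ja_{k,j}(\bar x_{k-1},y_{k-1})(\xi\mu_j+z_j)\Bigr)|F_{k-1}(s')|,\qquad\Re s'=\sum_j(\xi\mu_j+z_j)b_j.
\]
By \eqref{contract}, $\|\Re s'\|_{k-1}\le\lambda+O(\sqrt\delta)<1$. So (ii) and periodicity give $|F_{k-1}(s')|\le e^{R^2}|F_{k-1}(0)|$. Using \eqref{perturb} and then \eqref{Delta}, we obtain
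\[
\log\left|\frac{H_k(\theta)}{F_{k-1}(0)}\right|\le2R^2+\sum_j\bar a_jz_j\le CR^2+C\delta n_kr|\omega|-\frac{n_k}{4L}\min\bigl(|\omega|^2,\sqrt\delta\,r\bigr).
\]
For small $\delta$, the last term is at least twice as large in modulus as the one before it. Also, since $r\le\delta$,
\[
n_k\min\bigl(|\omega|^2,\sqrt\delta\,r\bigr)\ge R^2\min\bigl(C_1^2,\delta^{-1/2}\bigr).
\]
The constants $C$ here do not depend on $C_1$. Taking $C_1$ large and $\delta$ small proves \eqref{Hbound}.

\emph{Step 3: proof of (i).}
Let $s\in D_k$. On the part $|t|\le c_0/4$ of the contour, \eqref{contract} and (i) for $k-1$ give
\[
H_k=\exp(\Psi_k+\Gamma),\qquad\Gamma=(B_{k-1}+E_{k-1})\circ g_k.
\]
As a function of $v$, this $\Gamma$ varies by at most $4$ on $\{|v|<c_0\}$. By \eqref{Psi} and Lemma~\ref{L:Laplace}, this part contributes
\[
\exp\bigl(A_k(s)+B_k(s)+E_{k-1}(\sigma_k(s))+O(R^{-2})\bigr).
\]
By \eqref{Abound}, \eqref{increments} and \eqref{Rconditions}, the contribution has modulus
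\[
|F_{k-1}(0)|\exp\Bigl(R^2\bigl(\tfrac12\|\Re s\|_k^2-\tfrac12\|\Im s\|_k^2+O(\epsilon)\bigr)\Bigr).
\]
On the rest of the contour, $tT_kt^T\ge c$. Since $\|s\|_k<1$, \eqref{Hbound} shows that the integrand there is smaller than this modulus by a factor $\exp(-R^2(c-O(\eta)))$. So the rest is exponentially negligible.

Thus $F_k$ has no zeros in $D_k$, and the principal logarithm of the factor $1+O(R^{-2})$ defines a holomorphic $E_k$ satisfying the first relation in \eqref{Erec}. By \eqref{osc},
\[
\osc E_k\le\lambda'\osc E_{k-1}+O(R_k^{-2}).
\]
The implied constant uses only $\osc E_{k-1}\le1$. Since $\lambda'(1+\delta)^2$ is bounded away from $1$ and $R_k^{-2}\le\delta$, the second relation follows.

\emph{Step 4: proof of (ii).}
For $s\in D_k$, (ii) follows from (i) and \eqref{Abound}, because $\osc(B_k+E_k)\le2\le\epsilon R^2$. For $\|s\|_k\ge1$, bound the integral in \eqref{filter} by the supremum of the integrand and use \eqref{Hbound}. By \eqref{increments} and \eqref{Erec},
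\[
\log|F_k(0)/F_{k-1}(0)|=O\bigl((\epsilon^2+\delta)R^2\bigr).
\]
The term $-c\eta$ in \eqref{Hbound} absorbs this error and the term $3\epsilon$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:step}]
By Lemmas~\ref{L:identify} and~\ref{L:exact}, $\log(f_k/\hat f_k)=E_k(0)$, which is real for real $\beta$. By \eqref{Erec},
\[
|E_k(0)-E_{k-1}(0)|\le\osc E_{k-1}+O(R_k^{-2})=O(R_k^{-2}).
\]
This compares the first two quantities, for complex as well as real $\beta$.

For the third, let $\beta$ be real and let $K$ be the CGF of $Y_k$ given the past observations. Then $K(u)-uy_k=\log(H_k(0,u)/F_{k-1}(0))$. Repeat Step~3 at $s=0$, this time absorbing $(\Gamma-\Gamma(0))/R^2$ into the function $e$ of Lemma~\ref{L:Laplace}. The critical point is now the real saddlepoint for $K$, and the lemma gives $f_k/f_{k-1}=\hat f_{k\mid k-1}\exp(O(R_k^{-2}))$.
\end{proof}

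\subsection{Proof of Theorem~\ref{T:main}}

The constant $\delta$ is now fixed, and constants may depend on it. The sizes may vary too quickly for $R_k=\delta\sqrt{n_k}$ to satisfy \eqref{Rconditions}, so we set
\[
R_k=\delta\min_{l}\,(1+\delta)^{|k-l|}\sqrt{n_l}.
\]
The last two conditions in \eqref{Rconditions} then hold. Choose $\epsilon_*\in(0,\frac14]$ with $L^{2\epsilon_*}\le1+\delta$. By (R1),
\[
(1+\delta)^{|k-l|}\sqrt{n_l}\ge\bigl(L^{|k-l|}n_l\bigr)^{2\epsilon_*}\ge n_k^{2\epsilon_*}.
\]
Hence $R_k\ge\delta n_k^{2\epsilon_*}$. For large $n_*$, this gives the first condition in \eqref{Rconditions} and the bound on $\zeta_k$ in \eqref{perturb}. Sum the bounds of Proposition~\ref{P:step} over $k$, and use
\[
\sum_kR_k^{-2}\le\delta^{-2}\sum_l\frac1{n_l}\sum_k(1+\delta)^{-2|k-l|}\le C\sum_l\frac1{n_l}.
\]
This proves \eqref{mainbound}. \qed

\subsection{Proof of Theorem~\ref{T:expansion}}

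Take the mean path at $\beta_0$ as reference. It is $L$-regular with zero residuals, because $n_k$, $V_k$ and $P_k$ all scale with $n$. Put $R_k=\delta\sqrt{n/L}$. Proposition~\ref{P:step} then applies for large $n$, for $y/n$ in a fixed neighbourhood of $\bar y_{\beta_0}$ in the maximum norm, and for $\beta$ in a fixed complex ball. This gives \eqref{predictive}.

The domains $D_k$, and the functions $\sigma_k$, $A_k/n$ and $B_k-B_k(0)$, depend on $n$ only through $y/n$. Call a sequence $(J_k)$ of holomorphic functions on the $D_k$ \emph{tame} if $J_0=0$ and $J_k=J_{k-1}\circ\sigma_k+O(1)$ uniformly. By \eqref{osc}, a tame sequence has $\osc J_k=O(1)$ and $J_N(0)=O(N)$. We show by induction on $\nu$, with constants depending on $\nu$, that
\begin{equation}\label{Eexp}
E_k=\sum_{l=1}^{\nu-1}n^{-l}E_{k,l}+n^{-\nu}\tilde E_k,
\end{equation}
where all the sequences are tame and holomorphic in $\beta$, and the $E_{k,l}$ depend on $n$ only through $y/n$.

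For $\nu=1$ this is \eqref{Erec}. Given \eqref{Eexp}, repeat Step~3 of Lemma~\ref{L:exact}, using Lemma~\ref{L:Laplace} to order $\nu+1$. By the bounds on the oscillations and Cauchy's estimates, the derivatives of positive order of $\Gamma$ have expansions in $1/n$ with bounded coefficients and remainder $O(n^{-\nu})$. Each $Q_l$ is multiplied by at least one factor of order $1/n$. Therefore
\[
E_k-E_{k-1}\circ\sigma_k=\sum_{l=1}^{\nu}n^{-l}e_{k,l}+O(n^{-\nu-1}),
\]
where the $e_{k,l}$ are bounded, holomorphic, and depend on $n$ only through $y/n$.Define $E_{k,l}=E_{k-1,l}\circ\sigma_k+e_{k,l}$. This gives \eqref{Eexp} for $\nu+1$. Evaluating at $k=N$ and $s=0$ proves \eqref{expansion} for complex $\beta$, with $U_l=E_{N,l}(0)$. Cauchy's estimates on a smaller ball give the bounds on the derivatives. \qed

\subsection{Proof of Theorem~\ref{T:MLE}}

Use the coordinates $t=(\sqrt n(\alpha-\alpha_0),\gamma-\gamma_0)$ in a small fixed complex ball. Theorem~\ref{T:expansion} controls the difference between the two scores. It remains to show that the log-likelihood has curvature of order $N$, which we do by comparison with a Gaussian likelihood.

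\emph{Moments of the unit process.}
The centred unit process satisfies a linear recursion with matrices $\mathcal M_k$, driven by uncorrelated innovations. Exponential stability persists under small uniform perturbations of the matrices. So, for complex $\beta$ near $\beta_0$, the entries of $\bar y_\beta$ and the operator norm of $\Sigma_\beta$ are bounded.

At $\beta_0$, we have $u\Sigma_{\beta_0}u^T=\sum_k\tau_kV_k\tau_k^T$, where $V_k$ now refers to the unit process, $\tau_N=(0,u_N)$ and $\tau_{k-1}=(0,u_{k-1})+\tau_k\mathcal M_k$. Since $\sum|u_k|^2\le C\sum|\tau_k|^2$, it follows that $\Sigma_{\beta_0}\ge cI$. Thus $\Sigma_\beta^{-1}$ is also bounded near $\beta_0$.

The backward recursion for $\E e^{\theta W_k}$ has the form $\tau_{l-1}=\tau_l\mathcal M_l+O(|\tau_l|^2)$. By stability it decays geometrically for small $\theta$. Hence the unit process has uniformly bounded exponential moments.

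Put $\Xi=(Y-n\bar y_{\beta_0})/\sqrt n$. Bernstein's inequality gives $\max_k|\Xi_k|\le C\sqrt{\log n}$ with probability tending to one. For a matrix $Q$ of bounded operator norm, separating the diagonal and off-diagonal terms in the sum over pairs of copies gives
\begin{equation}\label{quadform}
\Var(\Xi^TQ\,\Xi)=O(N^2/n+N)=o(N^2).
\end{equation}
In particular $|\Xi|^2\le CN$ with probability tending to one. We work on these events.

\emph{Comparison with the Gaussian likelihood.}
Let $\ell_G(t)$ be the log-density of the normal distribution with mean $n\bar y_\beta$ and covariance $n\Sigma_\beta$, evaluated at $Y$. Apply Lemma~\ref{L:AB} to the complex data
\[
y(z)=n\bar y_\beta+z(Y-n\bar y_\beta),\qquad|z|\le c\sqrt{n/\log n}.
\]
These satisfy \eqref{perturb}, because the entries of $\bar y_\beta-\bar y_{\beta_0}$ are $O(n^{-1/2})$. By \eqref{increments}, on this disc $A_N(0)=O(nN)$ and $B_N(0)$ varies by $O(N)$.

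By Lemma~\ref{L:identify}, the Taylor expansions in $z$ begin
\[
A_N(0)=-\tfrac12z^2(Y-n\bar y_\beta)^T(n\Sigma_\beta)^{-1}(Y-n\bar y_\beta)+\dotsb,\qquad B_N(0)=-\tfrac12\log\det(2\pi n\Sigma_\beta)+\dotsb.
\]
This holds for real $\beta$, and for complex $\beta$ by analytic continuation. Cauchy's estimates at $z=1$ give
\[
\log\hat f_N=\ell_G(t)+O\bigl(Nn^{-1/2}(\log n)^{3/2}\bigr).
\]
By the proof of Theorem~\ref{T:expansion}, both $\log f_N$ and $\hat\ell_\nu$ therefore equal $\ell_G+o(N)$ uniformly on the complex ball. The same holds for their derivatives on a smaller ball.

\emph{The maximisers.}
We have $\ell_G(t)-\ell_G(0)=O(N)$ on the complex ball, so the second and third derivatives of $\ell_G$ are $O(N)$ on a smaller one. The first and second derivatives at $0$ are quadratic polynomials in $\Xi$. Their quadratic parts have bounded operator norm and their linear parts have norm $O(\sqrt N)$. By \eqref{quadform}, they equal their expectations up to $o(N)$ in probability.

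These expectations involve only two moments, so they are the same as under the Gaussian model. They are $0$ and $-\mathcal I$, where the information in a direction $v$ of $t$ is
\[
\mathcal I(v,v)=n(\partial_v\bar y_\beta)^T\Sigma_{\beta_0}^{-1}(\partial_v\bar y_\beta)+\tfrac12\operatorname{tr}\bigl((\Sigma_{\beta_0}^{-1}\partial_v\Sigma_\beta)^2\bigr).
\]
The $\alpha$-component of $v$ contributes $O(n^{-1/2})$ to $\partial_v\Sigma_\beta$ in operator norm. Identifiability therefore gives $\mathcal I\ge cNI$ for large $n$.

It follows that, for some fixed $t_*>0$ and with probability tending to one, both $\log f_N$ and $\hat\ell_\nu$ have Hessians between $-CNI$ and $-cNI$ on $|t|\le t_*$, and gradients of size $o(N)$ at $0$. Each has a unique maximiser in this ball, and the maximiser tends to $0$ in probability. The Hessian bounds give the stated standard errors. By Theorem~\ref{T:expansion} the two gradients differ by at most $CN/n^\nu$, so the maximisers differ by at most $C/n^\nu$. This is \eqref{MLEbound}. \qed

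\end{document}
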